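# INTEGRATED SQUARE ERROR OF KERNEL REGRESSION ESTIMATORS CONDITIONAL ON RARE DESIGNS

Claude

*Autonomous unpublished manuscript*

The integrated square error of the Nadaraya–Watson estimator is known to be asymptotically normal and asymptotically independent of the design. We ask how improbable an event in the design must be before conditioning on it changes the limit. We find the exact order of the threshold in every dimension $p$, for every window with $h\to0$ and $nh^p\to\infty$. The setting is a bounded rectangle, a compactly supported kernel, and a smooth model with positive design density, nonzero asymptotic bias and bounded conditional fourth moments. If the window is of optimal order and the weight function tapers to zero at the boundary, the limit is unchanged by all events of probability at least $e^{-\kappa_n}$ if and only if $\kappa_n=o\{\min(n^{1/2},n^{4/(p+4)})\}$. Outside certain borderline cases we also find the largest displacement of the limit at the threshold.

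*AMS subject classifications.* Primary 62G20, 62G08; secondary 60F05, 60F10.

*Key words and phrases.* Asymptotic independence, integrated square error, kernel estimator, large deviations, random design, relative entropy.

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and $Y$ is real. Nadaraya (1964) and Watson (1964) proposed estimating $\mu(x)=E(Y\mid X=x)$ by
$$\hat\mu(x)=\sum_i Y_iK\{(x-X_i)/h\}\Big/\sum_iK\{(x-X_i)/h\},$$
in which we read $0/0$ as $1$. Its integrated square error on a set $A$, with weight function $w$, is
$$I_n=\int_A\{\hat\mu(x)-\mu(x)\}^2w(x)\,dx .$$
Hall (1984) showed that a standardized version $T_n$ of $I_n$ satisfies
$$\sup_x|P(\Gamma_n;\,T_n\le x)-P(\Gamma_n)\Phi(x)|\to0\tag{1.1}$$
for arbitrary events $\Gamma_n$ determined by the design $X_1,\dots,X_n$. He concluded that a test for $\mu$ based on $I_n$ is asymptotically independent of any test based on the design.

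Statement (1.1) says nothing when $P(\Gamma_n)\to0$. Yet this is the relevant case if the design is selected from many candidates, or if the data are analysed because a test on the regressors was highly significant. *How small may $P(\Gamma_n)$ be, if we are still to be sure that $P(T_n\le x\mid\Gamma_n)\to\Phi(x)$?* Call $-\log P(\Gamma_n)$ the cost of the event. Under the conditions of Section 2 our answers are as follows.

(i) There is an explicit sequence $\kappa_n^*$ such that the limit survives all events of cost at most $\kappa_n$ if and only if $\kappa_n=o(\kappa_n^*)$. The window need only satisfy $h\to0$ and $nh^p\to\infty$.

(ii) The threshold is the cost of the cheaper of two distortions of the design: a tilt, which acts linearly on the error, and a ripple of wavelength about $h$, which acts quadratically. For a smooth model, a tapered weight and $h\asymp n^{-1/(p+4)}$, they cost $n^{4/(p+4)}$ and $n^{1/2}$ respectively. The critical dimension is then four.

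(iii) For deterministic weights Hall assumed $p\le3$ and $n^2h^{3p}\to\infty$, and regarded these restrictions as technical. Our central limit theorem needs neither, but both reappear at the threshold. Ripples can dominate only if $p\le3$. When tilts dominate, an event costly enough to empty a window can send $T_n$ to infinity if $n^2h^{3p}\to\infty$, whereas no event of cost $O(\kappa_n^*)$ can do so if $n^2h^{3p}\to0$.

The orders in (ii) are easily explained. Multiplying the design density by $1+\epsilon\cos(\xi\cdot x/h)$ costs about $n\epsilon^2$ and creates a bias of order $\epsilon h$. The standard deviation of $I_n$ is of order $n^{-1/2}h^2$, so $\epsilon\asymp n^{-1/4}$ is enough. A smooth tilt of size $\epsilon$ changes $I_n$ by about $\epsilon h^4$, and so must cost $h^{-4}$. Most of our work lies in showing that nothing is cheaper. The results are stated in Section 2 and proved in Section 3.

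Other central limit theorems for quadratic measures of regression error are due to Konakov (1977), Liero (1992) and Härdle and Mammen (1993). Property (1.1) is a form of mixing, for which see Aldous and Eagleson (1978). The sensitivity of the bias of $\hat\mu$ to the design density is familiar from Fan (1992). Mokkadem, Pelletier and Thiam (2008) obtained pointwise and uniform deviation principles for kernel regression estimators, and Giné and Mason (2004) studied moderate deviations of integrated square error for density estimators. The passage from normal to exponential tails for degenerate $U$-statistics appears in the inequalities of Giné, Latała and Zinn (2000). We know of no earlier threshold for conditioning $I_n$ on design events of vanishing probability.

## 2. Results

The following conditions are in force throughout. The set $A$ is a compact rectangle with nonempty interior. On a neighbourhood of $A$, we assume that $X$ has a positive, continuously differentiable density $f$; that $\mu$ has two continuous derivatives; that $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$ is continuous and positive; and that $E[\{Y-\mu(X)\}^4\mid X=x]$ is bounded. The weight $w$ is continuous and nonnegative on $A$, and zero elsewhere.

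The kernel $K$ is a bounded symmetric density, continuous almost everywhere, with $\int u_iu_jK(u)\,du=k\delta_{ij}$. The closure $\mathcal K$ of $\{K>0\}$ lies in the unit ball, and $K>0$ almost everywhere on $\mathcal K$. We suppose that
$$h\to0,\qquad N\equiv nh^p\to\infty .$$

Let $\beta=k(\nabla f\cdot\nabla\mu/f+\frac12\Delta\mu)$ be the bias coefficient, and assume that $\beta w\not\equiv0$. Define
$$\alpha_1=2\int_A\frac{\sigma^4w^2}{f^2}\int(K*K)^2,\qquad \alpha_2=4\int_A\frac{\sigma^2\beta^2w^2}{f},$$
$$s_n^2=\alpha_1n^{-2}h^{-p}+\alpha_2n^{-1}h^4,\qquad T_n=(I_n-EI_n)/s_n .$$

To describe the influence of the design, put
$$K_0(x,y)=K\Big(\frac{y-x}h\Big),\qquad K_1=\sigma^2(y)K_0^2,\qquad K_2=\frac{\mu(y)-\mu(x)}hK_0,$$
and let $Z_j(x)=N^{-1}\sum_iK_j(x,X_i)$ and $z_j=EZ_j$. Where $Z_0>0$, the mean square error of $\hat\mu$ given the design is $(N^{-1}Z_1+h^2Z_2^2)/Z_0^2$. Linearizing its weighted integral leads to the function
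$$\psi_n(y)=h^{-p}\int_A\Big\{\frac{N^{-1}K_1+2h^2z_2K_2}{z_0^2}-\frac{2(N^{-1}z_1+h^2z_2^2)K_0}{z_0^3}\Big\}w\,dx .$$
Let $\tau_n^2=\operatorname{var}\psi_n(X)$. The leading quadratic term is governed by
$$q(x,\xi)=\frac{w(x)}{f(x)}\,|\nabla\mu(x)\cdot\nabla\hat K(\xi)|^2,\qquad \hat K(\xi)=\int e^{i\xi\cdot u}K(u)\,du .$$
Set $\Lambda=\sup q$ and $\alpha_3=2(2\pi)^{-p}\iint q^2\,dx\,d\xi$, both taken over $A\times\mathbb R^p$. They are positive because $\beta w\not\equiv0$. Finally, let
$$\rho_n^2=\frac{\tau_n^2}n+\frac{\alpha_3h^4}{n^2h^p},\qquad a_n=\frac{s_n^2}{\rho_n^2},\qquad b_n=\frac{ns_n}{2\Lambda h^2},\qquad \kappa_n^*=\min(a_n,b_n).$$
Write $\mathscr D_n(\kappa)$ for the class of design events of probability at least $e^{-\kappa}$.

**THEOREM 1.** *Under the above conditions $\kappa_n^*\to\infty$. For any sequence $\kappa_n\ge0$,*
$$\sup_{\Gamma\in\mathscr D_n(\kappa_n)}\ \sup_x|P(T_n\le x\mid\Gamma)-\Phi(x)|\to0\tag{2.1}$$
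*if and only if $\kappa_n=o(\kappa_n^*)$. The same condition is necessary and sufficient for $T_n$ to be asymptotically $N(0,1)$ under every sequence of design laws whose relative entropy, with respect to the original law of $(X_1,\dots,X_n)$, is at most $\kappa_n$.*

In the last statement the conditional law of the responses, and the constants $EI_n$ and $s_n$, are those of the original model. The design points need not be independent or identically distributed. For example, one may inspect $\exp\{o(\kappa_n^*)\}$ candidate designs and choose any of them before the responses are observed.

Our next result evaluates the threshold. Note that always $b_n\asymp n^{1/2}+h^{-2-p/2}$.

**THEOREM 2.** *Suppose in addition that $f$ has two and $\mu$ three continuous derivatives near $A$, and that $w$ is Lipschitz on $A$.*

(i) *If $w=0$ on the boundary of $A$, then $a_n\asymp\min(N,h^{-4})$. For $h\asymp n^{-1/(p+4)}$ this gives $\kappa_n^*\asymp\min(n^{1/2},n^{4/(p+4)})$.*

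(ii) *If $w\beta\,\partial\mu/\partial\nu\not\equiv0$ on some face of $A$ with normal $\nu$, then $a_n\asymp(N^{-1}+h^4)/(N^{-2}+h^7)$. For $h\asymp n^{-1/(p+4)}$ this gives $\kappa_n^*\asymp\min(n^{1/2},n^{3/(p+4)})$.*

Thus an abrupt edge in the weight can lower the critical dimension from four to two.

We turn to behaviour at the threshold. Let $F_n^-(x)$ and $F_n^+(x)$ be the infimum and supremum of $P(T_n\le x\mid\Gamma)$ over $\Gamma\in\mathscr D_n(\kappa_n)$, and let $0<\ell<\infty$.

**THEOREM 3.** *Assume the conditions of Theorem 1, and that $b_n=o(a_n)$. Then $p\le3$. If $\kappa_n\sim\ell b_n$, then for each $x$,*
$$F_n^-(x)\to\Phi(x-\ell),\qquad F_n^+(x)\to\Phi(x).$$

Here the error can be raised by $\ell$ standard deviations and no more, and it cannot be lowered at all. In the opposite case we must allow for nearly empty windows. Emptying one window costs about $c_0N$, where
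$$c_0=|\mathcal K|\,\inf\{f(x):w(x)>0\}.$$

**THEOREM 4.** *Assume the conditions of Theorem 1, that $a_n=o(b_n)$, and that $\kappa_n\sim\ell a_n$.*

(i) *If $\limsup\kappa_n/N<c_0$, or if $n^2h^{3p}\to0$, then $F_n^\pm(x)\to\Phi\{x\pm(2\ell)^{1/2}\}$ for each $x$.*

(ii) *If $\liminf\kappa_n/N>c_0$ and $n^2h^{3p}\to\infty$, then $F_n^-(x)\to0$ for each $x$.*

In the setting of Theorem 2(i) with $h\asymp n^{-1/(p+4)}$, Theorem 3 applies for $p\le3$ and Theorem 4 for $p\ge5$. For $5\le p\le7$ the largest displacement jumps to infinity as $\kappa_n/N$ passes $c_0$, while for $p\ge9$ there is no jump.

We do not determine the limits of $F_n^\pm$ when $a_n\asymp b_n$, as happens here for $p=4$, or in the cases left out of Theorem 4. The criterion in Theorem 1 covers all of these cases.

## 3. Proofs

A prime on $P$, $E$ or var indicates conditioning on the design. The letters $C$ and $c$ stand for positive constants, and inequalities are asserted for large $n$. We pass to subsequences freely. Put
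$$e_i=Y_i-\mu(X_i),\quad \theta=N^{-1}+h^2,\quad D=(Z_j-z_j)_{j=0}^2,\quad \zeta=N\min(|D|,|D|^2).$$
Say that $U_n$ is *negligible at speed* $\kappa_n$ if $\kappa_n^{-1}\log P(|U_n|>\epsilon)\to-\infty$ for each $\epsilon>0$.

Besides classical inequalities we use three known results.

**(A)** (Bousquet, 2002; Klein and Rio, 2005.) Let $S$ be a sum of $m$ independent, identically distributed, centred vectors in a separable Hilbert space, each of norm at most $U$ and with covariance operator $\Sigma$. If $v=m\|\Sigma\|+2UE\|S\|$, then for $u>0$,
$$P\{|\,\|S\|-E\|S\|\,|>(2uv)^{1/2}+Uu\}\le2e^{-u}.$$

**(B)** (Gärtner–Ellis; Dembo and Zeitouni, 1998, Theorem 2.3.6.) Suppose $\kappa_n\to\infty$ and $\kappa_n^{-1}\log E\exp(u\kappa_nU_n)\to vu^2/2$ for all real $u$, where $v>0$. Then $\kappa_n^{-1}\log P(\pm U_n>t)\to-t^2/(2v)$ for $t>0$.

**(C)** (Chen and Shao, 2004.) Let $\{U_B\}$ be a finite, centred, $m$-dependent field indexed by $\mathbb Z^p$, whose sum has unit variance. The Kolmogorov distance of the sum from $N(0,1)$ is at most $C(m,p)\sum E|U_B|^3$.

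Taylor expansion shows that, uniformly on $A$,
$$z_0\to f,\qquad z_1\to f\sigma^2\textstyle\int K^2,\qquad z_2/h\to f\beta.\tag{3.1}$$
From the definitions,
$$\begin{gathered}s_n^2\asymp h^pN^{-2}(1+Nh^4),\qquad b_n\asymp h^{-2-p/2}(1+Nh^4)^{1/2},\\ a_n^{-1}\asymp\tau_n^2/(N^{-1}+h^4)+(N+h^{-4})^{-1}.\end{gathered}\tag{3.2}$$
The two terms in $a_n^{-1}$ correspond to the two terms in $\rho_n^2$.

**PROOF OF THEOREM 1.** We show that, for all but very costly designs, $T_n$ is nearly a standard normal variable plus a function $G_n$ of the design. We then find the tails of $G_n$. There are six steps.

**(i) The size of $a_n$.**

**LEMMA 1.** *We have $c(N^{-1}+h^4)\le\tau_n\le\sup|\psi_n|\le C(N^{-1}+h^3)$. Consequently $\kappa_n^*\to\infty$ and*
$$a_n\le C\min(N,h^{-4}).\tag{3.3}$$

**PROOF.** The upper bound follows from (3.1). Since $\psi_n$ vanishes on a fixed set of positive probability, $\tau_n^2\ge cE\psi_n^2(X)$. For $g\in C_c^1(\mathbb R^p)$, use (3.1) both for $f$ and for $fg$ to obtain
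$$E\{\psi_n(X)g(X)\}=N^{-1}\{\mathcal L_1g+o(1)\}+h^4\{\mathcal L_2g+o(1)\},$$
where
$$\mathcal L_1g=-\int K^2\int_A\sigma^2wg/f,\qquad \mathcal L_2g=2k\int_A\beta w\,\nabla\mu\cdot\nabla g .$$
By the Cauchy–Schwarz inequality it suffices to find $g$ with $\mathcal L_1g=\mathcal L_2g=1$. If $g=1$ near $A$, then $\mathcal L_1g\ne0=\mathcal L_2g$. So we need only show that $\mathcal L_2\ne0$.

Suppose $\mathcal L_2=0$. Let $\phi_t$ be the flow of a compactly supported $C^1$ vector field equal to $\nabla\mu$ near $A$. The derivative in $t$ of $\int(g\circ\phi_t)\beta w$ is $\mathcal L_2(g\circ\phi_t)/(2k)=0$. Hence the signed measure $\beta w\,dx$ is invariant under the flow, and so is its total variation $|\beta|w\,dx$. Differentiating $\int(\mu\circ\phi_t)|\beta|w$ at $t=0$ gives $\int|\nabla\mu|^2|\beta|w=0$. Thus $\nabla\mu$ vanishes on the nonempty open set $\{\beta w\ne0\}\cap\operatorname{int}A$. This forces $\beta=0$ there, a contradiction.

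The remaining assertions follow from (3.2). ∎

**(ii) Local functions of the design.** Cover $A$ by the $O(h^{-p})$ cubes of a grid of side $h$ that meet it, and call these *cells*. For a cell $B$, let $B^+$ be the concentric cube of side $3h$. A measurable random function $r$ on $A$ is *local* if, for $x\in B$, the value $r(x)$ depends only on the set of design points in $B^+$.

Let $P^*$ and $E^*$ refer to a design which is a Poisson process with intensity $n$ times the law of $X$. Bernstein's inequality gives
$$P\{\zeta(x)>t\}+P^*\{\zeta(x)>t\}\le Ce^{-ct}.\tag{3.4}$$
The next lemma uses a standard Poisson comparison; see for example Giné, Mason and Zaitsev (2003).

**LEMMA 2.** *Let $r$ be local, $R=\int_A(r-E^*r)\,dx$, and $\varphi(s)=s^2e^{|s|}$.*

(a) *For $\lambda,t>0$,*
$$P(|R|>t)\le C\exp\big[-\lambda t+Ch^{-p}\sup_xE^*\varphi\{C\lambda h^pr(x)\}\big].$$

(b) *Suppose $|r|\le\omega_n$ and $\sup_xP^*\{r(x)\ne0\}\le Ce^{-cN}$. If $\kappa_n\to\infty$, $\kappa_nh^p\omega_n=o(N)$ and $\kappa_n^2h^p\omega_n^2=O(N^4)$, then $R$ is negligible at speed $\kappa_n$, and $E|R|\to0$.*

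(c) *If $|r|\le C\theta\zeta/N$, then for $t>0$,*
$$P(|R|>ts_n)\le C\exp\big[-c\min\{t^2N^2,\ t^2(N+h^{-4}),\ tNh^{-p/2},\ tb_n\}\big].$$
*This is at most $C\exp\{-c\min(t,t^2)\kappa_n^*\}$.*

**PROOF.** Colour the cells by the residues of their grid coordinates modulo a fixed integer. Take this integer so large that, for each of the $J$ colours, the cubes $B^+$ are disjoint and their union has probability $\pi\le\frac12$. Restricted to this union, the sample has density
$$P\{\mathrm{Po}(n-n\pi)=n-j\}/P\{\mathrm{Po}(n)=n\}\le C$$
relative to the Poisson process, where $j$ is the number of points in the union.

If $|R|>t$, some colour contributes more than $t/J$ in absolute value. Under $P^*$ the contributions $R_B$ of the cells of one colour are independent and centred. Now $e^s\le1+s+\varphi(s)$, and $\varphi$ is even and convex. So by Jensen's inequality,
$$E^*\exp(\pm J\lambda R_B)\le1+\sup_xE^*\varphi\{2J\lambda h^pr(x)\}.$$
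Markov's inequality gives (a).

For (b) take $\lambda=C_1\kappa_n$, with $C_1$ arbitrary. The second term in the exponent is then $O(N^4)e^{o(N)-cN}\to0$. Integration in $t$ gives the statement about $E|R|$.

For (c), (3.4) bounds that term by $C\lambda^2\theta^2n^{-2}h^{-p}$ whenever $\lambda\le cn/\theta$. Optimizing over such $\lambda$ gives the exponent $-c\min\{t^2(1+Nh^4)/\theta^2,\ tns_n/\theta\}$. Now use (3.2) and (3.3). ∎

Divide $B^+$ into cubes of side $h/m$. Call $B$ *$m$-good* if the number of design points in each of these is within a factor $1\pm m^{-1}$ of its mean. Under $P$ or $P^*$, a cell fails to be good with probability at most $C_me^{-c_mN}$.

Since $K$ is Riemann integrable, the following hold uniformly for $x\in A$ in good cells and $x'\in A$, as $m,n\to\infty$:
$$\begin{gathered}D(x)=o(1),\\ N^{-1}\sum_i\sigma^2(X_i)K_0(x,X_i)K_0(x',X_i)=\sigma^2(x)f(x)\,(K*K)\{(x'-x)/h\}+o(1).\end{gathered}\tag{3.5}$$
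In particular, for each fixed $L>0$,
$$P(\sup\nolimits_A|D|>L)\le C_Lh^{-p}e^{-c_LN}.\tag{3.6}$$
Chernoff's bound for the number of points in $B^+$ shows that we may take $c_L\to\infty$ as $L\to\infty$.

**(iii) The contribution of the responses.** Fix $0<\eta<\frac12\min_Af$. Constants may now depend on $\eta$. Define
$$W_i(x)=\frac{K_0(x,X_i)}{N\max(Z_0,\eta)},\qquad \tilde\mu(x)=\mu(x)+\sum_iW_i(x)\{Y_i-\mu(x)\}.$$
Then $\tilde\mu-\mu=\min(1,Z_0/\eta)(\hat\mu-\mu)$. Put
$$\tilde I_n=\int_A(\tilde\mu-\mu)^2w,\qquad M_n=E'\tilde I_n,\qquad H_n=I_n-\tilde I_n\ge0 .$$

**LEMMA 3.** *The variable $\sup_x|P'(\tilde I_n-M_n\le xs_n)-\Phi(x)|$ is negligible at speed $\kappa_n^*$.*

**PROOF.** Let $\mathcal G$ be the part of $A$ covered by $m$-good cells, and put $\omega_n=(1+Nh^2)/(1+Nh^4)$. Consider
$$U_{n1}=\omega_n|A\setminus\mathcal G|,\qquad U_{n2}=\frac{h^2}{Nns_n^2}\int_A\zeta .$$
For fixed $m$, both have Poisson means tending to zero, and both are negligible at speed $\kappa_n^*$. For $U_{n1}$ this follows from Lemma 2(b), since (3.2) and (3.3) give $\kappa_n^*h^p\omega_n\le CNh^{p/2}$. For $U_{n2}$ it follows from Lemma 2(c), since $ns_n\to\infty$.

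By a diagonal argument it is therefore enough to prove the central limit theorem along any deterministic sequence of designs for which $m=m_n\to\infty$ and $U_{n1}+U_{n2}\to0$.

We have $W_i\le C/N$, $\sum W_i\le1$ and $\int W_i\le C/n$. The conditional bias $b=hZ_2/\max(Z_0,\eta)$ is $O(h)$. Hence $\operatorname{var}'\{(\tilde\mu-\mu)^2\}\le C\theta/N$. Values of $\tilde\mu$ more than $2h$ apart are conditionally independent, so
$$\operatorname{var}'\int_{A\setminus\mathcal G}(\tilde\mu-\mu)^2w\le Ch^p|A\setminus\mathcal G|\theta/N\le CU_{n1}s_n^2 .$$

The centred integral over $\mathcal G$ equals
$$\sum_{i\ne j}g_{ij}e_ie_j+2\sum_il_ie_i+\sum_ig_{ii}\{e_i^2-\sigma^2(X_i)\}+2\sum_ie_i\int_{\mathcal G}W_i(b-h^2\beta)w,\tag{3.7}$$
where
$$g_{ij}=\int_{\mathcal G}W_iW_jw=O(h^pN^{-2}),\qquad l_i=h^2\int_{\mathcal G}W_i\beta w=O(h^2/n).$$
The third sum has variance at most $C\sum g_{ii}^2=O(h^pN^{-3})=o(s_n^2)$. On $\mathcal G$ we have $|b-h^2\beta|\le Ch|D|+o(h^2)$. By the Cauchy–Schwarz inequality, the fourth sum therefore has variance at most
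$$Cn^{-1}\int_{\mathcal G}(b-h^2\beta)^2\le\{CU_{n2}+o(1)\}s_n^2 .$$

The first two sums are uncorrelated. By (3.5), and since $|A\setminus\mathcal G|\to0$,
$$2\sum_{i,j}g_{ij}^2\sigma^2(X_i)\sigma^2(X_j)=2\iint_{\mathcal G^2}\Big\{\sum_i\sigma^2(X_i)W_i(x)W_i(x')\Big\}^2w(x)w(x')\,dx\,dx'\sim\frac{\alpha_1}{n^2h^p}.$$
If $X_i$ lies in a cell with $B^+\subset\mathcal G$, then $l_i=h^2n^{-1}\{(\beta w/f)(X_i)+o(1)\}$. The other points with $l_i\ne0$ lie in $o(h^{-p})$ grid cubes, each containing $O(N)$ points. Hence $4\sum l_i^2\sigma^2(X_i)\sim\alpha_2h^4/n$. The first two sums in (3.7) thus have total variance asymptotic to $s_n^2$.

Split these sums into terms $U_B$ by splitting the integrals over cells. The $U_B$ form a 2-dependent field, and each involves $O(N)$ errors. Apply the martingale inequality $\|\sum d_j\|_4^2\le C\sum\|d_j\|_4^2$, twice for the quadratic part, to get
$$\|U_B\|_4\le C(h^pN^{-1}+h^{p+2}N^{-1/2})\le Ch^{p/2}s_n .$$
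Therefore $\sum_B E'|U_B/s_n|^3=O(h^{p/2})$, and (C) completes the proof. ∎

**(iv) Sparse windows.** Note that $N^2h^p=n^2h^{3p}$.

**LEMMA 4.** (a) *If $N^2h^p\to0$, then $s_n^{-2}E'(H_n-EH_n)^2$ is negligible at speed $N$.*

(b) *If $N/\log n\to\infty$, then $EH_n=o(s_n)$. If also $c'<c_0$ and $\eta$ is small enough, then $H_n=0$ outside a design event of probability at most $e^{-c'N}$.*

**PROOF.** The integrand of $H_n$ has bounded conditional second moment. It vanishes unless $Z_0(x)<\eta$, which by (3.4) has probability at most $Ce^{-cN}$ under $P$ or $P^*$. This proves the first part of (b).

It also gives
$$s_n^{-2}\operatorname{var}'H_n\le CN^2|\{x\in A:Z_0(x)<\eta\}|,$$
and the right side has Poisson mean tending to zero. For (a), apply Lemma 2(b) with $\kappa_n=N$ twice: to this bound, with $\omega_n=CN^2$, and to $E'H_n/s_n$, with $\omega_n=CNh^{-p/2}$. The assertion $E|R|\to0$ allows us to centre $E'H_n$ at $EH_n$.

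For the rest of (b), take $c'<c''<c_0$. As $\delta\to0$, the volume of
$$\mathcal K_\delta=\{u:K(u')\ge\delta\text{ whenever }|u'-u|<\delta\}$$
tends to $|\mathcal K|$. Cover $\{w>0\}$ by $O(h^{-p})$ open balls of radius $\delta h$ with centres in that set. On the ball centred at $x$ we have $Z_0\ge\delta\mathcal N/N$, where $\mathcal N$ counts the design points in $x+h\mathcal K_\delta$. For small $\delta$ we have $E\mathcal N\ge c''N$, so for $u>0$,
$$P(\mathcal N<\eta N/\delta)\le\exp\{u\eta N/\delta-c''N(1-e^{-u})\}.$$
Choose $u$ large and then $\eta$ small, and sum over the balls. ∎

If $N^2h^p$ is bounded away from zero then $N^3\ge cn$. So every subsequence has a further subsequence to which (a) or (b) applies.

**(v) The contribution of the design.** We have $M_n=\int_A\Psi(Z)w$, where
$$\Psi(Z)=(N^{-1}Z_1+h^2Z_2^2)/\max(Z_0,\eta)^2.$$
Define local functions
$$r_1=\{\Psi(Z)-\Psi(z)-\nabla\Psi(z)\cdot D\}w,\qquad r_2=r_1-h^2D_2^2w/z_0^2 .$$
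They satisfy
$$|r_1|\le C\theta\zeta/N,\qquad |r_2|\le C(N^{-1}+h^3+h^2|D|)\zeta/N.\tag{3.8}$$
For $|D|\le\eta$ this is Taylor's theorem. Indeed, the derivatives of $\Psi$ up to third order are $O(\theta)$ there, and all second derivatives at $z$ other than $\partial^2\Psi/\partial Z_2^2=2h^2/z_0^2$ are $O(N^{-1}+h^3)$. For $|D|>\eta$ use $\Psi(Z)\le C\theta$, which holds because $Z_1+|Z_2|\le CZ_0$.

Let $R_j=\int_A(r_j-E^*r_j)$, and put
$$L_n=n^{-1}\sum_i\{\psi_n(X_i)-E\psi_n(X)\},\qquad Q_n=\int_AD_2^2w/z_0^2 .$$
Define $G_n$ by
$$s_nG_n=L_n+R_1=L_n+h^2(Q_n-E^*Q_n)+R_2 .\tag{3.9}$$
Since $M_n-s_nG_n$ is constant,
$$T_n=(\tilde I_n-M_n)/s_n+G_n-EG_n+(H_n-EH_n)/s_n.\tag{3.10}$$
Bernstein's inequality and Lemma 1 give
$$P(|L_n|>ts_n)\le2\exp[-c\min\{t^2a_n,\ tNh^{-p/2},\ tb_n/h\}].\tag{3.11}$$
With Lemma 2(c), this yields
$$P(|G_n|>t)\le C\exp\{-c\min(t,t^2)\kappa_n^*\},\qquad EG_n\to0.\tag{3.12}$$

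For exact tails we need a bound on $R_2$. Suppose $N/\log n\to\infty$ and fix $L>0$. If $t\ge n^{-1}$ and $0<u\le c\min\{Nh^{-p/2},\,b_n/(h+L)\}$, then
$$P(|R_2|>2ts_n)\le C\exp(-ut+C\theta u^2/N)+C_Lh^{-p}e^{-c_LN},\tag{3.13}$$
where $c$ and $C$ do not depend on $L$.

To see this, replace $r_2$ by $r_21(|D|\le L)$. The function changes only on the event in (3.6). By (3.4), its Poisson mean changes by an amount exponentially small in $N$. Now apply Lemma 2(a) with $\lambda=u/s_n$. By (3.8) and the restriction on $u$, the argument of $\varphi$ is at most a small multiple of $\zeta$. So by (3.4) the second term in the exponent is at most
$$Cu^2(N^{-2}+h^6+h^4/N)/(1+Nh^4)\le C\theta u^2/N ,$$
which proves (3.13).

Next write $Q_n=n^{-2}\|S_n\|^2$ in $L^2(A)$, where $S_m=V_1+\dots+V_m$ and
$$V_i=\{h^{-p}K_2(\cdot,X_i)-z_2\}w^{1/2}/z_0 .$$
Then $\|V_i\|\le Ch^{-p/2}$ and $\int|V_i|\le C$. Let $\Sigma$ be the covariance operator of $V_i$.

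**LEMMA 5.** *We have $\|\Sigma\|\to\Lambda$ and $2h^p\operatorname{tr}\Sigma^2\to\alpha_3$.*

**PROOF.** Apart from a term of rank one and norm $O(h^2)$, $\Sigma=\mathcal T^*\mathcal T$, where $\mathcal T:L^2(A)\to L^2(\mathbb R^p)$ has kernel
$$h^{-p}f(y)^{1/2}K_2(x,y)w(x)^{1/2}/z_0(x).$$
At $y=x+hu$ this equals $h^{-p}\{J_x(u)+o(1)K(u)\}$ uniformly, with
$$J_x(u)=\{w(x)/f(x)\}^{1/2}\{\nabla\mu(x)\cdot u\}K(u),\qquad |\hat J_x(\xi)|^2=q(x,\xi).$$
By Young's inequality the $o(1)$ term has operator norm $o(1)$.

Let $\mathcal C$ be a cube of side $h^{1/2}$, and $\mathcal C'$ the concentric cube of side $h^{1/2}+2h$. Freezing $x$ in $J_x$ and using Plancherel's theorem gives, uniformly in $\mathcal C$ and $g$,
$$\|1_{\mathcal C}\mathcal Tg\|^2\le\{\Lambda+o(1)\}\|1_{\mathcal C'}g\|^2.$$
Sum over a grid of such cubes and average over translations of the grid. The result is $\|\mathcal T\|^2\le\{\Lambda+o(1)\}(1+2h^{1/2})^p$.

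Conversely, take $x_0$ interior to $A$ and $g(x)=g_0\{(x-x_0)/h\}$, where $g_0$ has compact support and nearly attains the norm of convolution by $J_{x_0}$. This shows that $\liminf\|\mathcal T\|^2\ge\sup_\xi q(x_0,\xi)$, and the first assertion follows.

Finally, the kernel of $\mathcal T^*\mathcal T$ at $(x,x+ht)\in A^2$ is $h^{-p}\{\int J_x(u)J_x(u-t)\,du+o(1)\}$, and it vanishes for $|t|>2$. Square, integrate and apply Plancherel's theorem. ∎

**LEMMA 6.** *If $b_n=o(a_n)$, then $p\le3$, and for $t>0$,*
$$b_n^{-1}\log P(G_n>t)\to-t,\qquad b_n^{-1}\log P(G_n<-t)\to-\infty .$$

**PROOF.** By (3.2) and (3.3), $ch^{-2-p/2}\le b_n=o\{\min(N,h^{-4})\}$. Hence $p\le3$, $h^{-p}=o(b_n)$ and $Nh^p\to\infty$. Also $N\ge b_n\ge cn^{1/2}$.

By (3.11), $L_n/s_n$ is negligible at speed $b_n$. So is $R_2/s_n$: in (3.13) take $u=C_1b_n$, with $C_1$ arbitrary and $L$ small. Furthermore $h^2E^*Q_n=O(h^2/N)=o(s_n)$. In view of (3.9), it remains to find the upper tail of the nonnegative variable
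$$h^2Q_n/s_n=\|S_n\|^2/(2\Lambda nb_n).$$

Apply (A) with $u=tb_n$ and $U=Ch^{-p/2}$. Here
$$E\|S_n\|\le C(nh^{-p})^{1/2}=o\{(nb_n)^{1/2}\},\qquad UE\|S_n\|=o(n),\qquad Uu=o\{(nb_n)^{1/2}\}.$$
By Lemma 5, it follows that $P\{h^2Q_n/s_n>t+o(1)\}\le2e^{-tb_n}$.

For the lower bound, let $g_n$ be a leading unit eigenvector of $\Sigma$, and put $U_n=\langle S_n,g_n\rangle/(nb_n)^{1/2}$. The summands of $b_nU_n$ are uniformly $O\{(b_n/N)^{1/2}\}=o(1)$. So (B) applies at speed $b_n$, with $v=\Lambda$. Since $h^2Q_n/s_n\ge U_n^2/(2\Lambda)$, the lemma follows. ∎

**LEMMA 7.** *Suppose $a_n^{-1/4}\le\delta_n\le1$ and $\delta_na_n=o(b_n)$. Then for $t>0$,*
$$(\delta_n^2a_n)^{-1}\log P(\pm G_n>t\delta_n)\to-t^2/2 .$$

**PROOF.** Write $\kappa=\delta_n^2a_n$. For fixed real $u$ put $\lambda=u\kappa/(\delta_ns_n)$. Then
$$\lambda^2\rho_n^2=u^2\kappa,\qquad |\lambda|\theta/n\le C|u|\delta_na_n(h^{p/2}/N+1/b_n)\to0.\tag{3.14}$$
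By (3.3) we may assume that one of two cases holds.

*Case 1: $a_n=o(N+h^{-4})$.* Here $\rho_n^2\sim\tau_n^2/n$. By Lemma 2(c), $R_1/(\delta_ns_n)$ is negligible at speed $\kappa$. By (3.14), $\log Ee^{\lambda L_n}=\{u^2/2+o(1)\}\kappa$. Apply (B).

*Case 2: $a_n\asymp N\asymp h^{-4}$.* Now $\kappa=o(b_n^2/a_n)=o(h^{-p})$, and $a_n^{1/2}\le\kappa\le CN$. Therefore
$$\kappa(h^p+n^{-1/2})\to0,\qquad \kappa/\log n\to\infty.\tag{3.15}$$
After division by $\delta_ns_n$, three terms in (3.9) are negligible at speed $\kappa$.

- The first is $R_2$. Use (3.13), with its parameter $u$ equal to $C_1\delta_na_n$ and with $C_1$ and $L$ arbitrarily large.
- The second is $h^2(E^*Q_n-EQ_n)=O(h^4/n)$.
- The third is $h^2n^{-2}\sum(\|V_i\|^2-E\|V_i\|^2)$, for which Hoeffding's inequality gives an exponent of order $\delta_n^2Nh^{-4}$.

What remains is the sum of the martingale differences
$$d_j=n^{-1}\{\psi_n(X_j)-E\psi_n(X)\}+2h^2n^{-2}\langle V_j,S_{j-1}\rangle .$$
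Their conditional variances are
$$v_j=n^{-2}\tau_n^2+4h^2n^{-3}\langle\chi,S_{j-1}\rangle+4h^4n^{-4}\|\Sigma^{1/2}S_{j-1}\|^2,$$
where $\chi=E\{\psi_n(X_1)V_1\}$ has norm at most $\|\Sigma\|^{1/2}\tau_n$.

Put $\nu_n=(nh^{-p})^{1/2}$ and apply (A) to $\Sigma^{1/2}S_m$ for each $m\le n$. We may take $U=C\nu_nn^{-1/2}$, and then $v\le C\nu_n^2(h^p+n^{-1/2})$. In particular $\|\Sigma^{1/2}S_m\|$ has variance $o(\nu_n^2)$, uniformly in $m$. Apply Bernstein's inequality to $\langle\chi,S_m\rangle$ as well. By (3.15) and a union bound, both
$$\nu_n^{-2}\max_m\big|\|\Sigma^{1/2}S_m\|^2-m\operatorname{tr}\Sigma^2\big|\quad\text{and}\quad(\tau_n\nu_n)^{-1}\max_m|\langle\chi,S_m\rangle|$$
are negligible at speed $\kappa$. By Lemma 5, so is $\rho_n^{-2}\sum v_j-1$.

We finish by the usual route to martingale moderate deviations (compare Dembo, 1996). Fix $\epsilon,L>0$. Replace the differences by zero from the first index $j$ at which
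$$\sup_x|S_{j-1}(x)|>Ln\quad\text{or}\quad v_1+\dots+v_j>(1+\epsilon)\rho_n^2.$$
This rule is predictable. Append one conditionally normal, centred term which brings the total conditional variance to $(1+\epsilon)\rho_n^2$, and call the resulting sum $\mathcal M$.

The retained differences are bounded by $C_L\theta/n$. By (3.14), their conditional log moment generating functions at $\lambda$ equal $\{1+o(1)\}\lambda^2v_j/2$, uniformly. Hence
$$\kappa^{-1}\log Ee^{\lambda\mathcal M}\to(1+\epsilon)u^2/2,$$
and (B) applies to $\mathcal M/(\delta_ns_n)$ with $v=1+\epsilon$.

Now $\max_m\sup_x|S_m(x)|\le Cn(1+\sup|D|)$. Given $C_1$, (3.6) lets us choose $L$ so that, except with probability $e^{-C_1\kappa}$, no difference is replaced and the appended variance is at most $2\epsilon\rho_n^2$. Thus
$$P\big(|\mathcal M-\textstyle\sum d_j|>\epsilon^{1/4}\delta_ns_n\big)\le e^{-C_1\kappa}+2\exp(-\tfrac14\epsilon^{-1/2}\kappa).$$
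Let $C_1\to\infty$ and $\epsilon\to0$. ∎

**(vi) Completion of the proof.** Fix $\epsilon>0$, and let $\Omega_n$ be the design event on which $\sup_x|P'(T_n\le x)-\Phi(x)|>\epsilon$. By (3.3), (3.10), (3.12) and Lemmas 3 and 4,
$$P(\Omega_n)\le e^{-c\kappa_n^*}.$$
A design law with relative entropy at most $\kappa_n$ gives $\Omega_n$ probability at most $(\kappa_n+\log2)/\{-\log P(\Omega_n)\}$. This tends to zero if $\kappa_n=o(\kappa_n^*)$. The design law conditional on $\Gamma$ has relative entropy $-\log P(\Gamma)$. So both sufficiency statements are proved, and necessity need only be shown for (2.1).

The same results yield a reduction that we shall use repeatedly. Suppose $\kappa_n=O(\kappa_n^*)$, and that either $\limsup\kappa_n/N<c_0$ or $N^2h^p\to0$. Then for small enough $\eta$, uniformly in $x$ and $\Gamma\in\mathscr D_n(\kappa_n)$,
$$P(T_n\le x\mid\Gamma)=E\{\Phi(x-G_n)\mid\Gamma\}+o(1).\tag{3.16}$$

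Suppose that (2.1) holds while $\kappa_n/\kappa_n^*$ is bounded away from zero along a subsequence. Decreasing $\kappa_n$, we may assume that $\kappa_n=c_1\kappa_n^*$, with $c_1$ so small that (3.16) applies. Then for each $\delta>0$ the event $\{G_n>\delta\}$ must eventually lie outside $\mathscr D_n(\kappa_n)$. That is,
$$P(G_n>\delta)<\exp(-c_1\kappa_n^*)\quad\text{for large }n.\tag{3.17}$$
If $b_n=o(a_n)$ along a further subsequence, this contradicts Lemma 6 with $t=\delta<c_1$.

Otherwise $a_n=O(b_n)$, so $\kappa_n^*\asymp a_n$. Choose $\delta_n\to0$ so slowly that $\delta_n\ge a_n^{-1/4}$ and (3.17) still holds with $\delta=\delta_n$. Lemma 7 gives $-\log P(G_n>\delta_n)\sim\delta_n^2a_n/2=o(\kappa_n^*)$, again a contradiction. ∎

**PROOF OF THEOREM 2.** By (3.2) and Lemma 1, $a_n\asymp(N^{-1}+h^4)/\tau_n^2$. Put $\gamma=w\beta/f$ on $A$, and $\gamma=0$ elsewhere. The extra smoothness gives $wz_2/(hz_0^2)=\gamma+O(h)$. Hence, uniformly near $A$,
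$$\psi_n(y)=2h^3\int\{\nabla\mu(y)\cdot u\}K(u)\gamma(y-hu)\,du+O(N^{-1}+h^4).\tag{3.18}$$
In case (i), $\gamma$ is Lipschitz on $\mathbb R^p$, so the integral is $O(h)$. With Lemma 1 this gives $\tau_n\asymp N^{-1}+h^4$.

In case (ii) the integral is bounded, and is $O(h)$ except within distance $h$ of the boundary. So $\tau_n\le C(N^{-1}+h^{7/2})$.

For the reverse inequality, take a closed patch in the interior of a face on which $\gamma\,\partial\mu/\partial\nu$ is nonzero and of constant sign, with $\nu$ the outward normal. For $y=y'+ht\nu$, with $y'$ in the patch and $|t|\le1$, the integral in (3.18) is
$$\gamma(y')\int_{u\cdot\nu\ge t}\{\nabla\mu(y')\cdot u\}K(u)\,du+O(h).$$
Its integral over $|t|\le1$ is $k\gamma(y')\,\partial\mu(y')/\partial\nu+O(h)$. The Cauchy–Schwarz inequality on this slab, whose volume is of order $h$, gives
$$\tau_n\ge ch^{7/2}-Ch^{1/2}(N^{-1}+h^4).$$
Together with Lemma 1 this shows that $\tau_n\asymp N^{-1}+h^{7/2}$. ∎

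**PROOF OF THEOREM 3.** Here $\kappa_n=o(N)$, so (3.16) applies. By Lemma 6, for each $\epsilon>0$, uniformly in $\Gamma\in\mathscr D_n(\kappa_n)$,
$$P(G_n\notin[-\epsilon,\ell+\epsilon]\mid\Gamma)\le e^{\kappa_n}P(G_n\notin[-\epsilon,\ell+\epsilon])\to0 .$$
Hence $\liminf F_n^-(x)\ge\Phi(x-\ell)$ and $\limsup F_n^+(x)\le\Phi(x)$. The class $\mathscr D_n(\kappa_n)$ contains the whole space and, eventually, the event $\{G_n>\ell-\epsilon\}$. These events give the reverse inequalities. ∎

**PROOF OF THEOREM 4.** Part (i) follows in the same way from (3.16) and Lemma 7 with $\delta_n=1$. The nearly extreme events are $\{\pm G_n>(2\ell)^{1/2}-\epsilon\}$.

In part (ii) we have $a_n\asymp N$, so $N=O(h^{-4})$ by (3.3). Therefore $s_n\asymp h^{p/2}/N=o(h^p)$. Take $c_0<c'<\liminf\kappa_n/N$. Choose an interior point $x_0$ of $A$ with $w(x_0)>0$, a point $u_0$, and $\delta>0$, such that $K$ is bounded away from zero within $2\delta$ of $u_0$ and
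$$f(x_0)|\mathcal K^\delta|<c',$$
where $\mathcal K^\delta$ is the $\delta$-neighbourhood of $\mathcal K$. Let $j\to\infty$ so slowly that $j=o(N)$ and $j^2s_n=o(h^p)$.

Let $\Gamma_n$ be the event that $x_0+h\mathcal K^\delta$ contains exactly $j$ design points, all within $\delta h$ of $x_0+hu_0$. If $\pi$ and $\pi_1$ are the probabilities of the larger and the smaller set, then
$$P(\Gamma_n)=\binom nj\pi_1^j(1-\pi)^{n-j}\ge(n\pi_1/j)^j(1-\pi)^n\ge e^{-c'N}.$$
Thus $\Gamma_n\in\mathscr D_n(\kappa_n)$.

On $\Gamma_n$, for $|x-x_0|<\delta h$, the estimate $\hat\mu(x)$ averages $j$ responses with weights of order $1/j$. By the Berry–Esseen theorem,
$$P'\{|\hat\mu(x)-\mu(x)|\le1/j\}\le Cj^{-1/2}.$$
By Markov's inequality, with conditional probability tending to one, $|\hat\mu-\mu|>1/j$ on at least half of this ball. On the ball $Z_0\le Cj/N<\eta/2$, so in that case $H_n\ge ch^p/j^2$.

Hence $H_n/s_n\to\infty$ in probability given $\Gamma_n$, while $EH_n=o(s_n)$ by Lemma 4(b). By Lemmas 3 and 7, the other terms in (3.10) are bounded in probability given $\Gamma_n$. So $P(T_n\le x\mid\Gamma_n)\to0$ for each $x$. ∎
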